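# Over-the-Air Federated Multi-Task Aggregation via Uncoded Transmission: Exact Optimality up to a Square-Root SNR Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air federated multi-task learning (OA-FMTL) fits the gradients of several tasks into few channel uses by sparsifying, projecting and superimposing them. We ask how many devices nonlinear compression can serve before it loses to uncoded time division, which sends one coordinate per channel use and drops the rest. Consider $M$ devices with independent Gaussian gradients and total received signal-to-noise ratio (SNR) $S$. We prove that uncoded time division is *exactly* optimal among all encoders and decoders whenever $S\le M^{1/2-o(1)}$, for every model size and compression ratio. The exponent is sharp: for white gradients, nonlinear coding wins once $S$ exceeds a constant times $\sqrt M$. Between this threshold and $S=M$, we determine the optimal coding gain up to a factor $M^{o(1)}$. For sub-Gaussian gradients, including Bernoulli–Gaussian ones, the gain vanishes whenever $S\le M^{1-\epsilon}$. The converse shows that the posterior mean of the aggregate is nearly a linear function of the score of the channel output.

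**Index Terms**—Federated multi-task learning, over-the-air computation, uncoded transmission, bandwidth mismatch.

## I. Introduction

In federated edge learning, an edge server (ES) needs the sum of gradients whose dimension exceeds the number of available channel uses. Amiri and Gündüz [2] proposed to sparsify and randomly project each gradient, and to recover the sum by compressed sensing. The OA-FMTL framework of Ma, Yuan, Ding, Fan and Fang [1] also superimposes $N$ tasks on the same channel uses. Its authors report a roughly $N$-fold saving over time division.

Two modelling steps in [1] pull in opposite directions. The receiver treats the aggregate as sparse, while the error analysis [1, App. A] treats the gradients of different devices as uncorrelated. A sum of many independently sparsified vectors is not sparse. This raises the question of whether *any* compression rule keeps its advantage as the number of devices grows, and at what number the advantage ends.

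The underlying problem is to compute a $D$-dimensional sum in $n<D$ uses of a Gaussian multiple-access channel. For white Gaussian sources and $n=D$, Nazer and Gastpar [3], [4] showed that uncoded transmission is optimal. The exact optimality results in [5]–[7] also require matched bandwidth. For $n\ne D$, the best converse we know is the cut-set bound of [4, Thm. 3], which limits the recovered energy of the normalized sum to
$$D\big(1-(1+S)^{-n/D}\big).$$
The noise-splitting argument of [8] gives the same value for independent sources. This bound does not depend on $M$ and tends to $n\ln(1+S)$ as $D\to\infty$. For every $n<D$ it strictly exceeds the uncoded value $nS/(1+S)$. Other work treats the limit of vanishing energy [9], or high SNR with a fixed number of transmitters [10].

In this paper, we close this gap whenever $M\ge(1+S)^{2+o(1)}$, and show that the exponent $2$ cannot be lowered. In that range every optimal encoder is linear, so sparsification is strictly harmful and superimposing tasks saves nothing. The result allows correlated tasks and arbitrarily long block codes. To our knowledge, it is the first exact solution of the white Gaussian sum problem under bandwidth compression with more than one transmitter.

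The proof borrows the variance-drop inequality [11], [12], noise splitting [8], Wick calculus [13] and decoupling of Gaussian chaos [14]. It also uses auxiliary Gaussian observations with a matrix-valued precision, in the spirit of [15]. The new steps are to build these observations from the channel noise itself, and to choose their precision from the Fisher information of smaller subsystems.

Section II gives the model and Section III gives two transmission schemes. Section IV states the main results and bounds the aggregation error. Section V optimizes that bound. The Appendix completes the proofs.

*Notations:* $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. We write $\preceq$ for the positive semidefinite order and $a_+=\max\{a,0\}$. Information is measured in nats.

## II. System Model

### A. Multi-Task Gradients

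Device $m\in\{1,\dots,M\}$ stacks its gradients for $N$ tasks, each of length $d$, into
$$g_m=\Sigma^{1/2}x_m\in\mathbb R^D,\qquad D=Nd.$$
The vectors $x_m$ are independent, with mean zero and identity covariance. For example, $\Sigma=\Omega\otimes I_d$ describes tasks with covariance $\Omega$. The ES estimates $\Sigma^{1/2}t$, where $t=M^{-1/2}\sum_m x_m$.

There are $n\le D$ real channel uses. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. We assume $\lambda_n>0$ and put $\kappa=\lambda_1/\lambda_n$.

### B. Over-the-Air Channel Model

After absorbing the channel gains and normalizing the noise, the ES receives
$$y=\sum_{m=1}^M u_m+z,\qquad z\sim\mathcal N(0,I_n),\qquad \mathcal E:=\sum_m\mathbb E\|u_m\|^2\le nS. \tag{1}$$
Here $u_m$ is any measurable function of $x_m$, private randomness, and common randomness known to the ES. The average per-device SNR is $P=S/M$.

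The channel of [1] has this form, with $n=2s$ and $S=\sum_m|h_m|^2P_m/\sigma_w^2$ in the notation used there. Our converses use only the total constraint in (1), so they cover unequal gains. Our schemes use equal received powers. We allow no side channel to the ES.

Define the *recovered energy*
$$\mathcal R=\mathbb E\big\|\Sigma^{1/2}\,\mathbb E[t\mid y]\big\|^2,$$
where the conditioning includes the common randomness. The minimum mean-squared aggregation error of the scheme is $\operatorname{tr}\Sigma-\mathcal R$. Let $\mathcal R^\star$ be the supremum of $\mathcal R$ over all schemes satisfying (1).

## III. Transmission Schemes

### A. Uncoded Time Division

If $u_m=Lx_m/\sqrt M$, then $\mathcal E=\|L\|_F^2$, and a linear receiver recovers
$$\mathcal R(L)=\operatorname{tr}\big(\Sigma L^T(I+LL^T)^{-1}L\big)\le\sum_{i\le n}\frac{\lambda_ip_i}{1+p_i}.$$
Here $p_1\ge\dots\ge p_n$ are the squared singular values of $L$, and the inequality is von Neumann's. Maximizing each term gives, for $\mu>0$,
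$$\max_L\big\{\mathcal R(L)-\mu\|L\|_F^2\big\}=\Phi(\mu):=\sum_{i\le n}\big(\sqrt{\lambda_i}-\sqrt\mu\big)_+^2. \tag{2}$$

The maximum is attained by sending the $i$-th principal coordinate in slot $i$ with total power $p_i=(\sqrt{\lambda_i/\mu}-1)_+$. This is the classical solution of [16]. Choose $\mu_S$ so that $\sum_ip_i=nS$. The resulting performance is
$$\mathcal R_{\rm lin}=\Phi(\mu_S)+\mu_SnS,$$
which equals $nS/(1+S)$ when $\Sigma=I$. Since $p_n\le S\le p_1$,
$$1+S\le\sqrt{\lambda_1/\mu_S}\le\sqrt\kappa\,(1+S). \tag{3}$$

### B. Hybrid Transmission

The next scheme is an elementary combination of lattice computation [3] and hybrid digital–analog layering [17]. It serves to show that our converse has the right exponent.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. If $x_m\sim\mathcal N(0,I)$, $\Sigma=I$ and $S\ge C_0\sqrt M$, then*
$$\mathcal R^\star-\mathcal R_{\rm lin}\ge C_0^{-1}\min\{n,D-n\}\min\{P,1\}.$$

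*Proof.* Consider one channel use and two coordinates $x_m,x_m'$, with normalized sums $t,t'$. Send
$$u_m=\Delta\operatorname{sign}(x_m')+3x_m/\sqrt M.$$
Then $y=\Delta Q+W$, where $Q=\sum_m\operatorname{sign}(x'_m)\in M+2\mathbb Z$ and $W=3t+z$. The estimates $0.3W$ of $t$ and $\sqrt{2/(\pi M)}\,Q$ of $t'$ have total error $0.1+1-2/\pi<1/2$.

The ES rounds $y/\Delta$ to the nearest $\hat Q\in M+2\mathbb Z$ and sets $\hat W=y-\Delta\hat Q$. Then
$$\Delta|\hat Q-Q|=|\hat W-W|\le2|W|\,\mathbf 1\{|W|\ge\Delta\}.$$
For a large absolute constant $\Delta$, using $(\hat Q,\hat W)$ therefore keeps the error below $1/2$ for every $M$. The recovered energy is at least $3/2$, and each device spends at most $P_0=\Delta^2+9$.

Using common randomness, run this scheme with probability $\vartheta=\min\{P,1\}/(2P_0)$. Otherwise send $x_m$ uncoded with total power $S/2$. The total power is at most $S$, and the recovered energy is at least $1+\vartheta/2-2/S$. With $C_0=16P_0$ we have $2/S\le\vartheta/4$.

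Apply this on $\min\{n,D-n\}$ channel uses, and transmit uncoded on the others. ∎

## IV. Performance Analysis

### A. Main Results

We consider two gradient models.

**Assumption 1.** $x_m\sim\mathcal N(0,I_D)$ for all $m$.

**Assumption 2.** $\mathbb E e^{a^Tx_m}\le e^{\varsigma\|a\|^2/2}$ for all $a$ and $m$, where $\varsigma\ge1$.

Independent Bernoulli–Gaussian entries with nonzero fraction $\pi_0$ satisfy Assumption 2 with $\varsigma=1/\pi_0$. Throughout, put
$$\Xi=\exp\big(7\sqrt{\ln M}\big)=M^{o(1)}.$$

**Theorem 1.** *Under Assumption 1, there is a constant $C_\kappa$, depending only on $\kappa$, such that the following hold for all $n\le D$.*

*(a) If*
$$M\ge256\,\kappa^2(1+S)^4\qquad\text{or}\qquad M\ge C_\kappa(1+S)^2\,\Xi,$$
*then $\mathcal R^\star=\mathcal R_{\rm lin}$. Moreover, in every optimal scheme all devices apply the same linear map, for almost every value of the common randomness.*

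*(b) For all $M$ and $S$, we have $\mathcal R^\star-\mathcal R_{\rm lin}\le C_\kappa\lambda_1nP\,\Xi$.*

**Theorem 2.** *Under Assumption 2, for all $M$, $S$ and $n\le D$,*
$$\mathcal R^\star-\mathcal R_{\rm lin}\le C_{\kappa,\varsigma}\,\lambda_1n\big(M^{-1/2}+P\,\Xi\big),$$
*where $C_{\kappa,\varsigma}$ depends only on $\kappa$ and $\varsigma$.*

*Proof.* See the Appendix for both theorems. ∎

**Corollary 1.** *Let Assumption 1 hold with $\Sigma=I$, $D\ge2n$ and $S=M^\alpha$. As $M\to\infty$, uniformly in $n$ and $D$,*
$$\frac{\mathcal R^\star-\mathcal R_{\rm lin}}n=\begin{cases}0\ \text{ for all large }M,&\alpha<1/2,\\ M^{\alpha-1+o(1)},&1/2<\alpha\le1.\end{cases}$$

*Proof.* Combine Theorem 1 and Proposition 1. ∎

For $N$ white tasks in the range of Theorem 1(a), the least possible error per coordinate is thus
$$1-\frac{n}{Nd}\cdot\frac S{1+S}.$$
An encoder that keeps only the largest entries of each task ignores any given coordinate on some open set. It is therefore linear only if it is zero, and so it is strictly suboptimal with every decoder.

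### B. Preliminaries

We use four standard facts.

**(F1)** If $x$ has law $\mathsf P$ and satisfies Assumption 2, then $\|\mathbb E_{\mathsf Q}x\|^2\le2\varsigma\,\mathrm{KL}(\mathsf Q\|\mathsf P)$ for every law $\mathsf Q$. This is the Donsker–Varadhan inequality applied to linear functions.

**(F2)** Call $\Lambda^{1/2}u+\mathcal N(0,I)$ an observation of $u$ with precision $\Lambda$. Precisions of independent observations add. Given side information with mean error covariance $K$, an independent observation with precision $\Lambda$ carries at most $\frac12\operatorname{tr}(\Lambda K)$ nats about $u$.

**(F3)** If $z\sim\mathcal N(0,\sigma^2I)$ is independent of $u$, then $\sigma^{-2}\mathbb E[z\mid u+z]$ is the negative score of $u+z$. Its covariance is the Fisher matrix of $u+z$. This matrix is at most $\sigma^{-2}I$, and it decreases when an independent vector is added.

**(F4)** For $w\sim\mathcal N(0,I)$, a square-integrable function has an orthogonal Wick expansion
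$$h(w)=\sum_j\langle h_j,{:}w^{\otimes j}{:}\rangle,\qquad \mathbb Eh^2=\sum_jj!\,\|h_j\|_F^2,$$
with symmetric tensors $h_j$. If $w$ instead has covariance $C$, the $j$-th term has second moment $j!\langle h_j,C^{\otimes j}h_j\rangle$. Conditioning a Wick product on a jointly Gaussian vector replaces each factor by its conditional mean. Wick products factor over independent groups [13, Chs. 3–4].

From now on, we condition on the common randomness and center each $u_m$. Centering preserves $\mathcal R$ and can only lower $\mathcal E$. Our final bounds are affine in $\mathcal E$, so they can be averaged over the common randomness.

Fix $\mu\in(0,\lambda_1]$ and put
$$b=\sqrt{\lambda_1/\mu}\ge1,\qquad\theta=2\sqrt{\mu/\lambda_n}=2\sqrt\kappa/b.$$

### C. Projection onto the Score

For $1\le k\le M$, the *$k$-subsystem* consists of a uniformly random set $A$ of $k$ devices and independent noise $z_k\sim\mathcal N(0,\sigma^2I)$, where $\sigma^2=k/M$. Define
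$$y_k=\sum_{m\in A}u_m+z_k,\qquad t_k=k^{-1/2}\sum_{m\in A}x_m.$$
Let $\mathcal F_k$ be the $\sigma$-field generated by $(A,y_k)$, and put
$$\rho_k=\sigma^{-2}\mathbb E[z_k\mid\mathcal F_k],\qquad J_k=\mathbb E\rho_k\rho_k^T,\qquad\bar J_k=\sigma^2J_k\preceq I.$$
Let $T_k$ be the sum of the eigenvalues of $\bar J_k$ that exceed $\theta$. Finally, let
$$\delta_k=\min_{B\in\mathbb R^{D\times n}}\mathbb E\big\|\mathbb E[t_k\mid\mathcal F_k]-B\rho_k\big\|^2.$$
The next lemma shows that a scheme can beat (2) only through $\delta_k$.

**Lemma 1.** *For every $k$,*
$$\mathcal R\le\Phi(\mu)+\mu\mathcal E-\tfrac14\lambda_nT_k+\lambda_1\delta_k. \tag{4}$$
*There is also a matrix $\bar L$ with $\|\bar L\|^2\le b$ such that*
$$\mathcal R\le\Phi(\mu)+\mu\mathcal E-\tfrac12\mu\nu+\lambda_1\delta_M,\qquad\nu:=\sum_m\mathbb E\big\|u_m-\bar Lx_m/\sqrt M\big\|^2. \tag{5}$$

*Proof. Step 1: passing to a subsystem.* Split $z$ into $M$ independent $\mathcal N(0,I/M)$ vectors, one per device. For a fixed $k$-set $A$, let $y_A$ be the sum of its signals and noises. Put $t_A=k^{-1/2}\sum_{m\in A}x_m$ and $\phi_A=\Sigma^{1/2}\mathbb E[t_A\mid y_A]$.

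We have $t=\sqrt{M/k}\operatorname{avg}_At_A$, and $y-y_A$ is independent of $(t_A,y_A)$. Hence
$$\Sigma^{1/2}\mathbb E[t\mid y]=\sqrt{M/k}\;\mathbb E[\operatorname{avg}_A\phi_A\mid y].$$

Each $\phi_A$ has mean zero. In its Hoeffding decomposition over devices, a component indexed by a given nonempty set can occur for at most a fraction $k/M$ of the sets $A$. Applying Cauchy–Schwarz to each component gives the variance-drop inequality
$$\mathbb E\|\operatorname{avg}_A\phi_A\|^2\le(k/M)\operatorname{avg}_A\mathbb E\|\phi_A\|^2.$$
Therefore $\mathcal R\le\mathbb E\|\Sigma^{1/2}\mathbb E[t_k\mid\mathcal F_k]\|^2$.

*Step 2: projecting.* Write $\bar y=y_k/\sigma$, $\bar z=z_k/\sigma$, $\hat z=\mathbb E[\bar z\mid\mathcal F_k]$ and $\bar J=\bar J_k=\mathbb E\hat z\hat z^T$.

Since $\mathbb E\bar y\hat z^T=\mathbb E\bar y\bar z^T=I$, the matrix $\bar J$ is invertible. The projection of $\bar y$ onto the span of the entries of $\hat z$ is $\hat y=\bar J^{-1}\hat z$. Also $\mathbb E\hat y\bar z^T=I$. With $L=\mathbb E\hat yt_k^T$, we can thus write
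$$\hat y=\bar z+Lt_k+e,$$
where $e$ is uncorrelated with $\bar z$ and $t_k$. As $\mathbb E\|\bar y\|^2=n+\mathcal E$, this yields
$$\bar J^{-1}=I+LL^T+\mathbb Eee^T,\qquad\mathcal E=\|L\|_F^2+\mathbb E\|e\|^2+\mathbb E\|\bar y-\hat y\|^2. \tag{6}$$
The projection of $t_k$ onto the same span has covariance $L^T\bar JL$. Consequently,
$$\mathcal R\le\operatorname{tr}(\Sigma L^T\bar JL)+\lambda_1\delta_k. \tag{7}$$

*Step 3: proof of (4).* Let $j_1\le\dots\le j_n\le1$ be the eigenvalues of $\bar J$. By (6), we have $\bar J^{1/2}LL^T\bar J^{1/2}\preceq I-\bar J$ and $\sum_i(1/j_i-1)\le\mathcal E$. Thus
$$\operatorname{tr}(\Sigma L^T\bar JL)-\mu\mathcal E\le\sum_{i\le n}\big[\lambda_i(1-j_i)-\mu(1/j_i-1)\big].$$
The $i$-th term is at most $(\sqrt{\lambda_i}-\sqrt\mu)_+^2$, and it equals
$$(\sqrt{\lambda_i}-\sqrt\mu)^2-\big(\sqrt{\lambda_ij_i}-\sqrt{\mu/j_i}\big)^2.$$
If $j_i>\theta$, then $\lambda_i>\mu$ and the subtracted square is at least $\lambda_nj_i/4$. This proves (4).

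*Step 4: proof of (5).* Take $k=M$. By (6), the trace in (7) is at most $\mathcal R(L)$. Obtain $\bar L$ by capping the singular values of $L$ at $\sqrt b$. Since $\lambda_1=\mu b^2$, every $p>b$ satisfies
$$\lambda_1\Big(\frac p{1+p}-\frac b{1+b}\Big)-\mu(p-b)\le-\mu\frac{(p-b)^2}p\le-\mu(\sqrt p-\sqrt b)^2.$$
Summing over the capped singular values and applying (2) to $\bar L$ gives
$$\mathcal R(L)-\mu\|L\|_F^2\le\Phi(\mu)-\mu\|L-\bar L\|_F^2.$$
Finally, $\sum_mu_m-\bar Lt=[(L-\bar L)t+e]+(y-\hat y)$, so
$$\nu\le2\big(\|L-\bar L\|_F^2+\mathbb E\|e\|^2+\mathbb E\|y-\hat y\|^2\big).$$
Combining these two inequalities with (6) and (7) proves (5). ∎

### D. Analysis of the Nonlinear Error

Fix a $k$-subsystem and a matrix $\Lambda\succeq\sigma^{-2}I$. Take fresh independent vectors $w_m'\sim\mathcal N(0,I)$ and set
$$w_m=\sigma^{-2}\Lambda^{-1/2}z_k+(I-\sigma^{-2}\Lambda^{-1})^{1/2}w_m',\qquad v_m=u_m+\Lambda^{-1/2}w_m.$$
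Each $w_m$ is standard Gaussian, so $v_m$ is equivalent to an observation of $u_m$ with precision $\Lambda$. Also $\mathbb E[w_m\mid\mathcal F_k]=\Lambda^{-1/2}\rho_k$. These observations are used only in the analysis.

The vector $z_k-\Lambda^{-1/2}w_m$ is independent of $w_m$. Hence, when $m\in A$, the output $y_k$ is $v_m$ plus a vector independent of $(x_m,u_m,w_m)$. For any integrable function $\psi_m$ of this triple,
$$\mathbb E[\psi_m\mid v_m]=0\quad\Longrightarrow\quad\mathbb E\big[\mathbf 1\{m\in A\}\psi_m\mid\mathcal F_k\big]=0. \tag{8}$$

Define
$$\chi_k(\Lambda)=\sup_h\mathbb E\big(\mathbb E[h(w_1)\mid\mathcal F_k]\big)^2,\qquad\mathcal I(\Lambda)=\frac1M\sum_mI(u_m;v_m).$$
The supremum is over $h$ with $\mathbb Eh(w_1)^2\le1$ that are orthogonal to all affine functions. Note that $\mathcal I(\Lambda)$ does not depend on $k$. Conditioning first on $z_k$ and using (F4) gives
$$\chi_k(\Lambda)\le\|\sigma^{-2}\Lambda^{-1}\|^2. \tag{9}$$

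**Lemma 2.** *Let $\psi_m(x_m,u_m,w_m)$ be scalar and square-integrable, with mean zero. Put $a=M^{-1}\sum_m\mathbb E[\psi_mw_m]$. Then*
$$\mathbb E\Big(\mathbb E\Big[k^{-1/2}\sum_{m\in A}\psi_m\,\Big|\,\mathcal F_k\Big]-\sqrt k\,a^T\Lambda^{-1/2}\rho_k\Big)^2\le\big(1+\sqrt{k\chi_k}\big)^2\frac1M\sum_m\mathbb E\psi_m^2.$$

*Proof.* Let $V=M^{-1}\sum_m\mathbb E\psi_m^2$ and $h(w)=M^{-1}\sum_m\mathbb E[\psi_m\mid w_m=w]$. Then $h$ has mean zero, linear part $a^Tw$, and $\mathbb Eh^2\le V$.

Given $z_k$, the $\psi_m$ are independent, and $k^{-1/2}\sum_{m\in A}\psi_m$ has mean $\sqrt k\,\mathbb E[h(w_1)\mid z_k]$. Sampling without replacement has no greater variance than sampling with replacement. The conditional variance is therefore at most
$$\frac1M\sum_m\operatorname{var}(\psi_m\mid z_k)+\frac1M\sum_m\mathbb E[\psi_m\mid z_k]^2,$$
whose expectation is $V$.

Now condition on $\mathcal F_k$. The fluctuation about the conditional mean contributes at most $\sqrt V$ in $L^2$. The linear part of $h$ gives $\sqrt k\,a^T\Lambda^{-1/2}\rho_k$. The remainder of $h$ contributes at most $\sqrt{k\chi_kV}$. ∎

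**Lemma 3.** *Let $\tau\ge1$, $\gamma=\tau M/k$, $\Lambda\succeq\gamma I$ and $\mathcal C=\mathcal I(\Lambda)-\mathcal I(\gamma I)$. Then*
$$\delta_k\le c\,\big(1+\sqrt{k\chi_k(\Lambda)}\big)^2\Big(\frac{\tau\nu}k+2\mathcal C\Big) \tag{10}$$
*in each of the following cases.*

- *(G) Assumption 1 holds, $\nu$ is as in (5), and $c=(\sqrt{1+\beta}+\sqrt\beta)^2$ with $\beta=\tau b/k$.*
- *(S) Assumption 2 holds, $\nu$ stands for $\mathcal E$, and $c=\varsigma$.*

*Proof.* Put $H=\bar L/\sqrt M$ in case (G) and $H=0$ in case (S). Define
$$\zeta_m=x_m-\gamma H^T\Lambda^{-1/2}w_m,\qquad\xi_m=\mathbb E[\zeta_m\mid v_m].$$
By (8),
$$\mathbb E\Big[k^{-1/2}\sum_{m\in A}\xi_m\,\Big|\,\mathcal F_k\Big]=\mathbb E[t_k\mid\mathcal F_k]-\sqrt k\,\gamma H^T\Lambda^{-1}\rho_k.$$
Apply Lemma 2 to each coordinate of $\xi_m$. It then suffices to show that
$$M^{-1}\sum_m\mathbb E\|\xi_m\|^2\le c(\tau\nu/k+2\mathcal C).$$

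In case (S), (F1) bounds the left side by $2\varsigma\mathcal I(\Lambda)$, and (F2) gives $\mathcal I(\gamma I)\le\tau\mathcal E/(2k)$.

In case (G), fix a device and drop its index. Put $\tilde u=u-Hx$ and $\Gamma=I+\gamma H^TH$, and note that $\gamma\|H\|^2\le\beta$. Add independent Gaussian noise to $v$ to obtain $v'=u+\mathcal N(0,I/\gamma)$. Let
$$\mathsf Q_{v'}=\mathcal N(\gamma\Gamma^{-1}H^Tv',\Gamma^{-1}),$$
which would be the posterior of $x$ given $v'$ if $\tilde u$ were zero. Then
$$\begin{aligned}\mathbb E\,\mathrm{KL}(\mathsf P_{x|v,v'}\|\mathsf Q_{v'})&=I(x;v\mid v')+\mathbb E\,\mathrm{KL}(\mathsf P_{x|v'}\|\mathsf Q_{v'})\\&\le I(u;v)-I(u;v')+\tfrac\gamma2\mathbb E\|\tilde u\|^2=:\varepsilon.\end{aligned}$$
The first term is bounded by data processing. By the chain rule, the second is at most $\mathbb E\,\mathrm{KL}(\mathsf P_{v'|x}\|\mathcal N(Hx,I/\gamma))$. By convexity, this is at most $\frac\gamma2\mathbb E\|\tilde u\|^2$.

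Let $f=\Gamma\,\mathbb E[x\mid v]-\gamma H^Tv'$. Applying (F1) after whitening $\mathsf Q_{v'}$ gives $\mathbb Ef^T\Gamma^{-1}f\le2\varepsilon$. Hence $\mathbb E\|f\|^2\le2(1+\beta)\varepsilon$.

Since $\zeta=\Gamma x-\gamma H^Tv+\gamma H^T\tilde u$, we have $\xi=\mathbb E[f+\gamma H^T\tilde u\mid v]$. Also $\mathbb E\|\gamma H^T\tilde u\|^2\le2\beta\varepsilon$. Therefore $\mathbb E\|\xi\|^2\le2c\varepsilon$, and averaging over devices finishes the proof. ∎

## V. Optimization of the Precision

### A. Problem Formulation

By (10), we want $\chi_k(\Lambda)=O(1/k)$ with small $\tau$ and small information cost $\mathcal C$. The bound (9) achieves this with a scalar precision and $\tau=\sqrt k$. That choice leads to the fourth-power condition in Theorem 1.

To reach the second power, we raise the precision only in directions of large Fisher information. Proposition 2 shows that this suffices, and Proposition 3 shows that it is cheap.

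**Proposition 2.** *Let $1\le k'\le k/8$, $\Lambda\succeq(3M/k)I$ and $J_{k'}\preceq\eta\Lambda$. Then*
$$\chi_k(\Lambda)\le(\eta+16/k)^2.$$

*Proof.* Independently place each device in a set $B_1$ with probability $p=k/(4M)$, in a disjoint set $B_2$ with probability $p$, and otherwise in neither. By Markov's inequality, the event $E=\{|B_1|+|B_2|\le k\}$ has probability at least $1/2$.

Draw $(B_1,B_2)$ conditionally on $E$, and extend their union uniformly to a $k$-set $A$. By symmetry, $A$ is uniform. Split $z_k$ into three independent $\mathcal N(0,\sigma^2I/3)$ vectors $z^{(1)},z^{(2)},z^{(3)}$, and put
$$\omega_r=3\sigma^{-2}\Lambda^{-1/2}z^{(r)}.$$
Then $\operatorname{Cov}\omega_r\preceq I$ and $\mathbb E[\omega_r\mid z_k]=\mathbb E[w_1\mid z_k]$.

*Decoupling.* By density, it suffices to treat a polynomial $h=\sum_{j\ge2}\langle h_j,{:}w^{\otimes j}{:}\rangle$ with $\mathbb Eh^2\le1$. Define
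$$\tilde h=\sum_{j\ge2}\big\langle h_j,\ \omega_1\otimes\omega_2\otimes{:}\omega_3^{\otimes(j-2)}{:}\big\rangle.$$
By (F4), $\tilde h$ and $h(w_1)$ have the same conditional mean given $z_k$. The signals and sets are independent of all the noises, so the two also have the same conditional mean given $\mathcal F_k$.

Enlarge $\mathcal F_k$ by revealing the following:

- the sets $B_1,B_2$ and the noise $z^{(3)}$;
- all signals outside $B_1\cup B_2$;
- the sums $y^{(r)}=\sum_{m\in B_r}u_m+z^{(r)}$ for $r=1,2$.

Conditioning $\tilde h$ on this larger $\sigma$-field replaces $\omega_r$ by $\mathbb E[\omega_r\mid y^{(r)},B_r]$ for $r=1,2$. Given the sets, these two vectors are independent. Their covariances are $F(B_r)$, where $\Lambda^{1/2}F(B)\Lambda^{1/2}$ is the Fisher matrix of $\sum_{m\in B}u_m+z^{(1)}$. By (F3), $0\preceq F(B)\preceq I$, and $F$ decreases as $B$ grows.

Using (F4) for $\omega_3$ and $(j-2)!\le j!/2$, we obtain
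$$\mathbb E\big(\mathbb E[h(w_1)\mid\mathcal F_k]\big)^2\le\tfrac12\big\|\mathbb E[F(B_1)\otimes F(B_2)\mid E]\big\|\le\big\|\mathbb E[F(B_1)\otimes F(B_2)]\big\|.$$
From here on, the sets have their unconditioned law.

*Making the sets independent.* For one device $m$ at a time, replace its two exclusive membership indicators by independent ones with the same marginals. With $m$ removed from both sets, the expected tensor product changes by
$$p^2\,\mathbb E\big[(F(B_1\cup\{m\})-F(B_1))\otimes(F(B_2\cup\{m\})-F(B_2))\big].$$
This is positive semidefinite, because both factors are negative semidefinite. Hence $\mathbb E[F(B_1)\otimes F(B_2)]\preceq(\mathbb EF(B_1))^{\otimes2}$.

*Bounding one factor.* Chebyshev's inequality gives $\Pr(|B_1|<k')\le16/k$. When $|B_1|\ge k'$, a random $k'$-subset of $B_1$ is uniform among all $k'$-sets. Also $\sigma^2/3\ge k'/M$. So (F3) gives
$$\mathbb EF(B_1)\preceq\Lambda^{-1/2}J_{k'}\Lambda^{-1/2}+(16/k)I\preceq(\eta+16/k)I.\qquad∎$$

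**Proposition 3.** *Let $\Lambda\succeq(M/k)I$, $e_m=u_m-\mathbb E[u_m\mid v_m]$ and $K(\Lambda)=M^{-1}\sum_m\mathbb Ee_me_m^T$. Then*
$$\big\|J_k^{1/2}K(\Lambda)J_k^{1/2}\big\|\le\big(k^{-1/2}+\chi_k(\Lambda)^{1/2}\big)^2.$$

*Proof.* For $a_0\in\mathbb R^n$, apply Lemma 2 to $\psi_m=a_0^Te_m$. The conditional mean in that lemma vanishes by (8). Since $w_m=\Lambda^{1/2}(v_m-u_m)$ and $e_m$ is orthogonal to functions of $v_m$, we have $a=-\Lambda^{1/2}Ka_0$. Therefore
$$a_0^TKJ_kKa_0\le\big(k^{-1/2}+\chi_k^{1/2}\big)^2a_0^TKa_0.$$
This bounds $\|K^{1/2}J_kK^{1/2}\|$, which equals $\|J_k^{1/2}KJ_k^{1/2}\|$. ∎

### B. Construction

Put
$$M_0=M,\qquad M_{q+1}=\lfloor M_q/8\rfloor,\qquad\ell=\big\lceil\tfrac12\sqrt{\log_9M}\,\big\rceil.$$
Then $M_{q+1}\ge M_q/9$ whenever $M_q\ge256$. Moreover,
$$9^{4\ell^2}\ge M,\qquad9^{\ell^2}=M^{1/4+o(1)},\qquad9^{9\ell}\le9^9\,\Xi. \tag{11}$$

**Proposition 4.** *Suppose that $M_{q+\ell}\ge256$ and $\tau\ge\max\{9^{\ell+1},9\theta\sqrt M\}$. Put $k=M_q$ and $\gamma=\tau M/k$. Then there is $\Lambda\succeq\gamma I$ with*
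$$\chi_k(\Lambda)\le\frac4k,\qquad\mathcal I(\Lambda)-\mathcal I(\gamma I)\le\frac{6\cdot9^{5\ell}}\tau\max_{1\le i\le\ell}T_{M_{q+i}}.$$

*Proof.* Write $k_i=M_{q+i}$, so that $k_i\ge9^{-i}k$ for $0\le i\le\ell+1$. Put $\eta_i=9^{2\ell(i-1)}k^{-1/2}$. Then $\eta_{\ell+1}\ge1$, and
$$16/k_i\le k_i^{-1/2}\le\eta_{i+1}\qquad(0\le i\le\ell).$$

Let $J_i^+$ be the spectral part of $J_{k_i}$ with eigenvalues above $\gamma\eta_i$, and let $r_i$ be its rank. Define
$$\Lambda_{\ell+1}=\gamma I,\qquad\Lambda_i=\Lambda_{i+1}+J_i^+/\eta_i\quad(i=\ell,\dots,1).$$
We have $J_{k_i}\preceq\eta_i\Lambda_i$ for $1\le i\le\ell+1$. For $i\le\ell$ this holds by construction. For $i=\ell+1$ it follows from $J_{k_i}\preceq(M/k_i)I\preceq\gamma I$.

Since $\gamma\ge3M/k_i$ for $i\le\ell$, Proposition 2 gives
$$\chi_{k_i}(\Lambda_{i+1})\le4\eta_{i+1}^2\qquad(0\le i\le\ell).$$
The case $i=0$ proves the first claim with $\Lambda=\Lambda_1$.

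For $i\ge1$, Proposition 3 gives $\operatorname{tr}(K(\Lambda_{i+1})J_i^+)\le9r_i\eta_{i+1}^2$. By (F2),
$$\mathcal I(\Lambda_i)-\mathcal I(\Lambda_{i+1})\le\frac{9r_i\eta_{i+1}^2}{2\eta_i}=\tfrac92\,9^{4\ell}r_i\eta_i.$$
The $r_i$ corresponding eigenvalues of $\bar J_{k_i}$ exceed
$$9^{-i}\tau\eta_i\ge\frac{\tau}{9\sqrt M}\ge\theta.$$
Hence $r_i\eta_i\le9^iT_{k_i}/\tau$. Summing over $i$ proves the second claim. ∎

The cost in Proposition 4 is a small multiple of the quantities $T_k$, which (4) subtracts from the recovered energy. The Appendix uses this to close the argument.

## VI. Conclusions

For independent Gaussian gradients, nonlinear compression stops helping over-the-air aggregation when the number of devices reaches about the square of the total SNR. Beyond that point, uncoded time division of the principal coordinates is exactly optimal. In this regime, a gain from sparsification requires a departure from the model, such as a support or a mean shared among devices.

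The results concern aggregation error, not test accuracy. They do not contradict the experiments in [1], which use 20 devices at per-device SNR of at least 0 dB. The constant $C_\kappa$ is large, so the explicit fourth-power condition is the more useful one at moderate SNR. We have not determined whether the factor $\Xi$ can be removed.

## Appendix: Proof of Theorems 1 and 2

It suffices to study schemes with
$$\mathcal R\ge\Phi(\mu)+\mu\mathcal E. \tag{12}$$
For such a scheme, Lemma 1 gives $T_k\le4\kappa\delta_k$ for all $k$. In case (G), it also gives
$$\nu\le2b^2\delta_M. \tag{13}$$

**A recursion.** Put $c=6$ in case (G) and $c=\varsigma$ in case (S). Let
$$\tau=\max\big\{432\,c\,\kappa\,9^{9\ell},\ 18\sqrt{\kappa M}/b\big\}.$$
Assume that
$$9^{-\ell^2}M\ge256,\qquad\text{and in case (G) also}\qquad9^{-\ell^2}M\ge\tau b. \tag{14}$$
Then $M_q\ge9^{-q}M$ for $q\le\ell^2$. In case (G), all these sizes have $\beta\le1$, so (10) holds with $c=6$.

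Let $d_r=\max_{q\le r\ell}\delta_{M_q}$. For $0\le r<\ell$, Lemma 3 and Proposition 4 give
$$d_r\le9c\Big(\frac{9^{r\ell}\tau\nu}M+\frac{48\kappa\,9^{5\ell}}\tau\,d_{r+1}\Big)\le9^{r\ell}\,\frac{9c\tau\nu}M+9^{-4\ell}d_{r+1}.$$
Next apply Lemma 3 with $1$ in place of $\tau$ and with $\Lambda=(M/k)I$. Then $\chi_k\le1$ and $\mathcal C=0$, so $d_\ell\le4c\nu$. Iterating and using (11), we obtain
$$\delta_M=d_0\le\frac{9c\tau\nu}M\sum_{r\ge0}9^{-3r\ell}+\frac{4c\nu}M\le\frac{14c\tau\nu}M. \tag{15}$$

**The Gaussian case.** We claim that there is $C'_\kappa\ge1$ with the following property. If $M\ge256b^4$ or $M\ge C'_\kappa b^2\Xi$, then
$$\mathcal R\le\Phi(\mu)+\mu\mathcal E,\qquad\text{with equality only if }\nu=0. \tag{16}$$

Assume (12), and suppose first that $M\ge256b^4$. Use Lemma 3 with $k=M$, with $\sqrt M$ in place of $\tau$, and with $\Lambda=\sqrt M\,I$. Then $\mathcal C=0$, $\chi_M\le1/M$ by (9), and $\beta\le1/16$. Hence $\delta_M\le7\nu/\sqrt M$, and (13) gives $\nu\le\frac78\nu$.

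Suppose instead that $M\ge C'_\kappa b^2\Xi$. For fixed $\kappa$, (11) gives $\tau b\le M^{1/2+o(1)}$, whereas $9^{-\ell^2}M=M^{3/4-o(1)}$. Since $M\ge C'_\kappa$, condition (14) holds once $C'_\kappa$ is large. By (13) and (15),
$$\nu\le\frac{168\,b^2\tau}M\,\nu.$$
The coefficient is at most an absolute constant times $\kappa b^2\Xi/M+\sqrt{\kappa b^2/M}$. It is therefore below $1$ when $C'_\kappa$ is large.

In either case $\nu=0$, and hence $\delta_M=0$. Inequality (5) now proves (16).

*Proof of Theorem 1(a).* Take $\mu=\mu_S$ and $C_\kappa=\kappa C'_\kappa$. By (3), the claim (16) applies. Averaging it over the common randomness gives
$$\mathcal R\le\Phi(\mu_S)+\mu_SnS=\mathcal R_{\rm lin}.$$
Equality requires, almost surely, that centering saves no energy and that $\nu=0$. This means $u_m=\bar Lx_m/\sqrt M$ for every $m$.

*Proof of Theorem 1(b).* The vector $t$ satisfies the same sub-Gaussian bound as the $x_m$. So (F1) and (F2) give
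$$\mathcal R\le2\varsigma\lambda_1I(t;y)\le\varsigma\lambda_1\mathcal E, \tag{17}$$
with $\varsigma=1$ in the Gaussian case. Put $\mu_0=C'_\kappa\lambda_1\Xi/M$. There are three cases.

- If $\mu_0>\lambda_1$, then (17) gives $\mathcal R\le\mu_0nS$.
- If $\mu_0\le\mu_S$, then (16) at $\mu_S$ gives $\mathcal R\le\mathcal R_{\rm lin}$.
- Otherwise, (16) at $\mu_0$ gives $\mathcal R\le\Phi(\mu_0)+\mu_0nS$, and $\Phi(\mu_0)\le\Phi(\mu_S)\le\mathcal R_{\rm lin}$.

In all cases, $\mathcal R-\mathcal R_{\rm lin}\le\mu_0nS=C'_\kappa\lambda_1nP\,\Xi$.

**The sub-Gaussian case.** If (14) fails, then $M$ is below an absolute constant, and (17) proves Theorem 2. Otherwise take $\mu=\mu_S$. Under (12), the bounds (4) and (15) give
$$\mathcal R\le\Phi(\mu_S)+\mu_S\mathcal E+14\varsigma\lambda_1\tau\mathcal E/M.$$
This bound is trivial when (12) fails. Averaging over the common randomness yields $\mathcal R\le\mathcal R_{\rm lin}+14\varsigma\lambda_1n\tau P$. By (3) and (11),
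$$\tau P\le432\cdot9^9\varsigma\kappa\,P\,\Xi+18\sqrt{\kappa/M},$$
which proves Theorem 2. ∎
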